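# OVERSHOOTING AND THE LIMITS OF COMPARATIVE DYNAMICS IN COORDINATION GAMES

Claude

*Autonomous unpublished manuscript*

Crawford (1995) states that in his model of adaptive learning, nonnegative learning rates make effort stochastically increase with the rank of the order statistic that determines payoffs and decrease with the size of the group. Both statements are false, and this paper asks how much of them can be saved. In the main results efforts are continuously variable and bounded, and the distributions of players' learning coefficients may vary over time but are the same in every game. Learning rates arbitrarily close to one can then approximate any pattern of best and worst outcomes across any finite set of games whose statistics lie below the median. In large groups and over a fixed horizon, one restriction survives for all nonnegative learning rates: the game based on the quantile $\tau'$ does at least as well as the game based on $\tau$ whenever $\tau/(1-\tau)+(1-\tau')/\tau'<1$. This bound is sharp, and it determines exactly which patterns of best and worst outcomes are possible in large groups.

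KEYWORDS: Coordination, adaptive learning, comparative dynamics, order statistics, stochastic dominance.

## 1. INTRODUCTION

A THEORY OF EQUILIBRIUM SELECTION whose parameters must be estimated gets much of its content from comparisons, in which the game changes and the rules of behavior do not. For coordination games the standard comparisons come from Van Huyck, Battalio, and Beil (1990, 1991). Their subjects were paid according to their own efforts and an order statistic of the group's efforts, and the equilibria they reached depended strongly on the statistic and on the size of the group.

Crawford (1995) explains these findings with a model in which each player moves a random fraction $b$ of the way toward the last value of the statistic and adds a random shock. His Propositions 3 and 4 assert that if $b\ge 0$, then raising the rank of the statistic stochastically raises efforts at every date, and enlarging the group stochastically lowers them. The assertions cover bounded and unbounded efforts, and they place no restriction on the shapes of the distributions or on how they vary over time.

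The proofs are inductions that also require a player's effort to be nondecreasing in her previous effort. That is the condition $b\le 1$, which says that nobody overshoots the statistic. It cannot be added without cost. A random variable in $[0,1]$ with mean $\beta$ has variance at most $\beta(1-\beta)$, and Crawford's constrained point estimates exceed this bound in four of his five treatments. In the large-group minimum treatment they exceed it in every period: the mean is 0.25 and the variance ranges from 0.26 to 0.59. It therefore matters which comparisons hold when players can overshoot.

I give two answers, both for continuously variable, bounded efforts and time-varying distributions.

The first concerns groups of fixed size. The only comparison valid for all $b\ge0$ is that a minimum game does no better than a maximum game (Proposition 2). Among finitely many games whose statistics are below the median, every pattern of best and worst outcomes can be approximated, even when every $b$ is arbitrarily close to one (Proposition 3). For example, a single learning process can make minimum games with up to 100 players end near the best equilibrium when the number of players is prime and near the worst when it is not, each with probability at least 0.99.

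The second concerns large groups over a fixed horizon, where the statistic is a quantile. If

$$\text{(1)}\qquad \frac{\tau}{1-\tau}+\frac{1-\tau'}{\tau'}<1,$$

then with probability approaching one the $\tau'$-game does at least as well as the $\tau$-game, provided $b\ge0$ and however far players overshoot (Proposition 4). If the inequality is reversed, arbitrarily slight overshooting can bring the $\tau$-game near the best equilibrium and the $\tau'$-game near the worst. These pairwise conditions are the only restrictions on patterns of best and worst outcomes (Proposition 5). Thus the comparison of the 30th percentile with the 70th is robust, while that of the 35th with the 65th is not, and neither is that of the 1st with the median.

Broseta (2000) and Crawford and Broseta (1998) extend Crawford's model, and Van Huyck, Battalio, and Rankin (2007) study its two treatment variables experimentally. I know of no earlier work that identifies the comparisons that survive overshooting. The monotone coupling that works when $0\le b\le1$ is standard (Kamae, Krengel, and O'Brien (1977)), but it does not extend to $b>1$. The negative results are in the spirit of Bergin and Lipman (1996) on mutations and Haile, Hortaçsu, and Kosenok (2008) on quantal response equilibrium. Those authors obtain a prescribed outcome by fitting the noise to a given game. Here the same distributions must serve for all of the games at once.

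Section 2 sets out the model and gives a three-period counterexample. Section 3 treats groups of fixed size, Section 4 treats large groups, and Section 5 lists what remains open.

## 2. THE MODEL AND AN EXAMPLE

A *treatment* is a pair $T=(n,j)$ with $n\ge2$ and $1\le j\le n$. In period $t$ player $i$ chooses an effort $x_{it}$, and the statistic $y_t$ is the $j$th smallest of the $n$ efforts. Let $h\equiv n+1-j$. Starting from a common effort, it takes $j$ players to pull the statistic down and $h$ to push it up. Primes refer to a second treatment $T'$. Every common effort is an equilibrium, and higher ones are better.

Efforts follow Crawford's rule,

$$\text{(2)}\qquad x_{i0}=\Pi(a_{i0}),\qquad x_{it}=\Pi\big(a_{it}+b_{it}y_{t-1}+(1-b_{it})x_{i,t-1}\big)\quad(t\ge1).$$

With *bounded* efforts $\Pi$ maps a number to the nearest point of $[0,1]$, and with *unbounded* efforts it is the identity. The pairs $(a_{it},b_{it})$ are independent across players and periods, with a distribution that depends only on $t$. The two components of a pair may be dependent. A *process* is a sequence of such distributions, and it is held fixed when treatments are compared. I omit subscripts when describing a single period.

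A process is *finite* if $a=0$ and $b=1$ from some period on. Players then settle on a common effort $y_\infty$. Throughout, $0<\epsilon<1/2$. An *$\epsilon$-process* is a finite process with finitely supported distributions in which $0\le b_{it}\le1+\epsilon$ and $0<Eb_{it}\le1$ for every $t\ge1$. Such a process satisfies the hypotheses of Crawford's Propositions 2, 3, and 4.

Three facts will be used repeatedly. The map $\Pi$ commutes with order statistics. In a period with $b=1$ the past matters only through the statistic. Finally, the *reflection* $x\mapsto1-x$ turns a process into another with the same learning rates, and interchanges $j$ and $h$.

Most of the overshooting below comes from one distribution. For $0<\pi\le\epsilon$ and $\gamma\equiv\pi^2$, let

$$\text{(3)}\qquad b=\begin{cases}1+\gamma&\text{with probability }1-\pi,\\ 1-\pi(1-\pi)&\text{with probability }\pi.\end{cases}$$

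Then $Eb=1$ and $|b-1|\le\epsilon$.

A statement holds *in large groups at quantile* $\tau\in(0,1)$ if its probability tends to one along every sequence of treatments with $n\to\infty$ and $j/n\to\tau$. Fractions of the population are then the limits given by the law of large numbers.

For the example, let efforts be unbounded, and fix $u\in(0,1/2)$ and $s>0$. Consider large groups at a quantile $\tau<1/2$ other than $u$ and $u/2$. Measure efforts from the current value of the statistic, and run three periods.

(i) Let $b=1$, with $a=0$ with probability $u$ and $a=s$ otherwise. The statistic stays at 0 if $\tau<u$ and rises to $s$ if $\tau>u$.

(ii) Let $(a,b)$ equal $(0,1)$ or $(-s,0)$, each with probability $1/2$. Half of the players copy the statistic, a further fraction $(1-u)/2$ go to 0, and a fraction $u/2$ go to $-s$. The new statistic is $-s$ if $\tau<u/2$ and 0 otherwise.

(iii) Let $a=0$ and draw $b$ from (3), with $(1-\pi)/2>\tau$. If $\tau>u$, a fraction $(1-\pi)/2$ of the players overshoot from $s$ to $-\gamma s$, and only a fraction $\pi u/2$ end up lower. If $u/2<\tau<u$, all but a fraction $u/2$ are already at 0 and stay there. If $\tau<u/2$, more than a fraction $(1-\pi)/2$ overshoot from 0 to $-(1+\gamma)s$, and nobody ends up lower.

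The net change in the statistic is therefore

$$\text{(4)}\qquad -(1+\gamma)s\ \text{ if }\tau<u/2,\qquad 0\ \text{ if }u/2<\tau<u,\qquad -\gamma s\ \text{ if }u<\tau<1/2.$$

With $u=0.3$ and a common starting point, the game with $\tau=1/3$ ends strictly below the game with $\tau=1/4$. This can be read as raising $j$ from $n/4$ to $n/3$ or as reducing $n$ from $4j$ to $3j$, so it contradicts both of Crawford's propositions. The higher statistic encourages half of the players, who are then disappointed and slightly overreact.

## 3. GROUPS OF FIXED SIZE

Let $\mathcal T$ be a finite set of treatments, let $W\subseteq\mathcal T$, and let efforts be bounded. A finite process *selects $W$ within $\epsilon$* if $\Pr(y_\infty\ge1-\epsilon)\ge1-\epsilon$ for each treatment in $W$, and $\Pr(y_\infty\le\epsilon)\ge1-\epsilon$ for each of the others.

Write $T\preceq T'$ if $j\le j'$ and $h\ge h'$. This is the familiar ordering of order statistics from independent samples, and it includes both of Crawford's comparisons. The first result shows that his propositions are correct without overshooting, and that no further comparison can then be added.

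PROPOSITION 1: *(a) If $0\le b_{it}\le1$ for all $i$ and $t$, and $T\preceq T'$, then $y'_t$ stochastically dominates $y_t$ for every $t$, with bounded or unbounded efforts. (b) With bounded efforts, some finite process with $0\le b_{it}\le1$ selects $W$ within $\epsilon$ if and only if $T\in W$, $T'\in\mathcal T$, and $T\preceq T'$ imply $T'\in W$.*

PROOF: (a) Give the first $\min(n,n')$ players the same coefficients in both treatments, and suppose that $x_{it}\le x'_{it}$ for those players, as is true when $t=0$. If $n\ge n'$, then $y_t$ is at most the $j$th smallest of the first $n'$ efforts in $T$, which is at most $y'_t$. If $n\le n'$, then $y'_t$ is at least the $h'$th largest of the first $n$ efforts in $T'$, which is at least $y_t$. Because (2) is nondecreasing in both lagged variables, the inequalities hold at $t+1$.

(b) Necessity follows from (a). For sufficiency, consider $\lceil w^{-k-1/2}\rceil$ periods with $b=1$, in which $a=-1$ with probability $w$ and $a=0$ otherwise. In each of them the statistic drops to 0 if at least $j$ players draw $-1$, an event with probability of order $w^j$, and is otherwise unchanged. With probability tending to one as $w\to0$, these periods therefore set $y=0$ when $j\le k$ and have no effect when $j>k$. Call this operation $D_k$. Its reflection $U_k$ sets $y=1$ when $h\le k$ and has no effect when $h>k$.

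Let $r(k)$ be the largest $h$ among treatments in $W$ with $j\le k$, or 0 if there are none. Then $r$ is nondecreasing, and by hypothesis a treatment in $\mathcal T$ belongs to $W$ if and only if $h\le r(j)$. Apply $D_k$ and then $U_{r(k)}$ for each $k$, in decreasing order from the largest $j$ in $\mathcal T$ to 1. A given treatment is set to 0 for the last time by $D_j$, and it is later set to 1 if and only if $h\le r(j)$. *Q.E.D.*

Under Crawford's own hypothesis, only one of these comparisons remains valid.

PROPOSITION 2: *Let efforts be bounded and $T\ne T'$. (a) If $j=1$ and $h'=1$, then $y'_t$ stochastically dominates $y_t$ for every process and every $t$. (b) Otherwise, for every $\epsilon$ there is an $\epsilon$-process with $Ey_\infty>Ey'_\infty$.*

PROOF: (a) Let $\tilde a_0=a_{10}$, and for $t\ge1$ let $\tilde a_t$ be the shock of the lowest-numbered player with $x_{i,t-1}=y_{t-1}$. The $\tilde a_t$ are independent and distributed like the $a_{1t}$, and that player's new effort is $\Pi(y_{t-1}+\tilde a_t)$. Put $z_0=\Pi(\tilde a_0)$ and $z_t=\Pi(z_{t-1}+\tilde a_t)$. By induction, $y_t\le z_t$ in a minimum game and $y_t\ge z_t$ in a maximum game. The distribution of $z_t$ is the same in every treatment.

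(b) If $T\not\preceq T'$, use Proposition 1 to select $\{T\}$ from $\{T,T'\}$ with a small enough error. Suppose then that $T\preceq T'$. Reflecting and interchanging the treatments if necessary, assume $h'\ge2$. For any $\delta>0$, the construction in Proposition 1 yields $y=0$ and $y'=1$, each with probability at least $1-\delta$. Condition on this outcome.

Take $K>1+1/\epsilon$, and run one period with $b=1$ and $a=-1+\xi$, where $\xi$ is uniform on $\{K^{-1},\dots,K^{-n'}\}$. Then run $j'$ periods in which $b$ equals 0 or $1+\epsilon$ with equal probability, with $a=1/2$ in the first and $a=0$ in the rest. In $T$ everyone ends at $1/2$.

In $T'$ the following event has positive probability. The draws of $\xi$ are distinct, so that the players can be numbered with $\xi_{l+1}=K\xi_l$. In the $j'$ periods that follow, the only player with $b\ne0$ is first player $j'+1$, then player $j'$, and so on down to player 2.

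On this event, net of the common shift of $1/2$, player $l+1$ responds to a statistic of $\xi_l$ and moves to $\xi_l(1+\epsilon-\epsilon K)<0$. After $j'$ such moves the statistic is below $1/2$.

Finish with one period in which $b=1$ and $a=1/2$. Then $Ey_\infty\ge1-\delta$, while $Ey'_\infty\le1-c(1-\delta)$ for some $c>0$ that does not depend on $\delta$. Take $\delta$ small. *Q.E.D.*

The reversals in Proposition 2 may be small. When the statistic is below the median, so that $j<h$, small differences can be magnified. Rare upward shocks then lower the statistic on average, because $j$ players who overshoot on their way back appear more often than the $h$ players needed to raise it. A group already at the highest effort is immune.

LEMMA: *Let efforts be bounded, and let $j<h$ for every treatment in the finite set $\mathcal T$. For any $d,\delta>0$ there is a finite sequence of periods that, in each treatment, leaves $y=1$ unchanged and carries any $y\le1-d$ into $[0,\delta]$ with probability at least $1-\delta$. The first period has $b=1$, and in every period $b$ equals 1 or is drawn from (3).*

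PROOF: A *round* consists of two periods. In the first, $b=1$, and $a=s$ with probability $w$ and $a=0$ otherwise. In the second, $a=0$ and $b$ is drawn from (3). If $y=1$, every effort equals 1 throughout the round. If $y\le1-2s$, the round replaces $y$ by $\max(0,y+sX)$, where $|X|\le2$ and the distribution of $X$ does not depend on $y$ or $s$.

Let $N$ be the number of players who draw $a=s$. If $N<h$, the statistic does not move in the first period, and fewer than $h$ players are above it after the second, so $X\le0$. If $N=j$ and those $j$ players all overshoot, then $X=-\gamma$. Hence

$$EX\le-\gamma(1-\pi)^jw^j(1-w)^{n-j}+2\binom nh w^h .$$

Because $j<h$, we can fix $w$ so small that $EX<0$ in every treatment, and then fix $C$ so that $C\,EX\le-2$ in every treatment.

Run $L=\lceil C/s\rceil$ rounds, and let $S_l$ be the sum of the first $l$ values of $X$. By the strong law of large numbers, $s\max_{l\le L}|S_l-l\,EX|\to0$ in probability as $s\to0$. For a small enough $s\le d/4$, therefore, with probability at least $1-\delta$,

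$$sS_L\le-1\qquad\text{and}\qquad s(S_l-S_k)\le\min(\delta,d/2)\ \text{ for all }0\le k\le l\le L.$$

As long as the statistic has not exceeded $1-2s$ at the start of a round, its value after $l$ rounds is given by Lindley's (1952) formula, $\max\{y+sS_l,\ s\max_{k\le l}(S_l-S_k)\}$. On the displayed event this never exceeds $1-d/2\le1-2s$, and it is at most $\delta$ when $l=L$. *Q.E.D.*

PROPOSITION 3: *Let efforts be bounded, and let $\mathcal T$ be a finite set of treatments with $j\le n/2$. For every $W\subseteq\mathcal T$ and every $\epsilon$, some $\epsilon$-process with $Eb_{it}=1$ and $|b_{it}-1|\le\epsilon$ selects $W$ within $\epsilon$.*

PROOF: The hypothesis says that $j<h$. Call a treatment *high* if $y=1$ and *low* if $y\le1/3$. I construct two operations, each with a failure probability that can be made as small as desired. Each ends with the Lemma, so low treatments can be left with $y\le\epsilon$.

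*The swap* interchanges high and low. Choose $\pi$ small, put $K=4/\gamma$, and choose $M$ large. Run one period with $b=1$ and $a=-1+\xi$, where $\xi$ is uniform on $\{K^{-1},\dots,K^{-M}\}$. In a low treatment every effort becomes 0, and in a high treatment player $i$'s effort becomes $\xi_i$.

Next run one period with $a=1$ and $b$ drawn from (3). A low treatment now has $y=1$. In a high treatment, with probability at least $1-n\pi-n^2/M$, all players overshoot and the $\xi_i$ are distinct. Overshooting reverses the order of the players, and $h>j$ implies that the order statistics satisfy $\xi_{(h)}\ge K\xi_{(j)}$. The new statistic is therefore

$$1+(1+\gamma)\xi_{(j)}-\gamma\xi_{(h)}\le1-\gamma\xi_{(h)}/2\le1-\gamma K^{-M}/2 .$$

Apply the Lemma.

*The cut* makes a final segment of the treatments low. Let $g_T(w)$ be the probability of at least $h$ successes in $n$ trials with success probability $w$. This polynomial vanishes to order $h$ at 0, and $1-g_T$ vanishes to order $j$ at 1, so different treatments have different polynomials. Fix $w\in(0,1)$ at which their values differ, and number the treatments so that $g_1>g_2>\cdots$. Given $k$, choose $\chi\in(g_k,g_{k-1})$, where $g_0\equiv1$.

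Keep $b=1$. One period with $a=-2/3$ puts high treatments at $1/3$ and low ones at 0. Then run $L$ periods in which $a=1/(3L)$ with probability $w$ and $a=0$ otherwise. These raise the statistic by at most $1/3$, and by an amount that converges in probability to $g_T/3$ as $L\to\infty$. Finally run one period with $a=(2-\chi)/3$.

With high probability, the high treatments with $g_T>\chi$ are now at 1, and all others are below $1-d$ for some $d>0$ that does not depend on $L$. Apply the Lemma. Treatments $k,k+1,\dots$ become low, and the others keep their status.

A swap, the $k$th cut, and a second swap together make treatments $k,k+1,\dots$ high and preserve the status of the others. Start with $a_{i0}=1$. For $k=1,2,\dots$ in turn, make treatments $k,k+1,\dots$ high if treatment $k$ belongs to $W$, and low if it does not. This produces $W$ in at most $3|\mathcal T|$ operations. *Q.E.D.*

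By reflection, the same conclusion holds for sets of statistics above the median. The shocks can also be given mean zero for $t\ge1$: replace $a_{it}$, with a small probability $\delta$, by $-(1-\delta)Ea_{it}/\delta$. Only finitely many draws are affected, so the outcome is unchanged with high probability. The average coefficients are then exactly those of a myopic best reply.

## 4. LARGE GROUPS

The constructions of Section 3 depend on rare events and on the sizes of the groups. This section shows that large numbers restore some of Crawford's comparisons, and identifies them. Define

$$\Lambda\equiv\frac{j-1}{h}+\frac{h'-1}{j'},$$

which converges to the left-hand side of (1) as the groups grow.

PROPOSITION 4: *Suppose that $\Lambda<1$, and let $m=\min(n,n')$. Run $T$ and $T'$ independently under any process with $b_{it}\ge0$, with bounded or unbounded efforts. Then for every $t$,*

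$$\text{(5)}\qquad \Pr(y'_k<y_k\text{ for some }k\le t)\le\frac{18(t+1)^2}{1-\Lambda}\exp\left(-\frac{2m(1-\Lambda)^2}{81(t+1)^2}\right).$$

PROOF: Individual efforts need not remain ordered across treatments, so I follow instead the function

$$H_k(z)\equiv\frac{\#\{i:x_{ik}\le z\}}{h}+\frac{\#\{i:x'_{ik}>z\}}{j'} .$$

If $y'_k<y_k$, then at $z=y'_k$ the two counts are at most $j-1$ and $h'-1$. Hence $\inf_zH_k(z)>\Lambda$ implies $y'_k\ge y_k$.

Initial efforts have the same distribution in both treatments, and $n/h$ and $n'/j'$ are at least 1, so $EH_0(z)\ge1$. Let $E_{k-1}$ denote expectation given both histories through period $k-1$. I claim that

$$\text{(6)}\qquad y'_{k-1}\ge y_{k-1}\quad\text{implies}\quad E_{k-1}H_k(z)\ge\min\{1,\ \inf_vH_{k-1}(v)\}\ \text{ for all }z.$$

With bounded efforts, $H_k(z)\ge1$ when $z\notin[0,1)$, while for $z\in[0,1)$ we have $\Pi(v)\le z$ if and only if $v\le z$. So $\Pi$ can be ignored. Omitting the subscript $k-1$, $E_{k-1}H_k(z)$ is then the expectation, over a single draw of $(a,b)$, of

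$$R(a,b)\equiv\frac{\#\{i:a+by+(1-b)x_i\le z\}}{h}+\frac{\#\{i:a+by'+(1-b)x'_i>z\}}{j'} .$$

There are three cases.

If $0\le b<1$, put $v=(z-a-by)/(1-b)$. The first count is the number of $x_i\le v$. Because $by'\ge by$, the second includes every $x'_i>v$. Thus $R\ge H_{k-1}(v)$.

If $b\ge1$ and $a+y\le z$, the first count includes every player with $x_i\ge y$. There are at least $h$ of them, so $R\ge1$.

If $b\ge1$ and $a+y>z$, then $a+y'>z$, and the second count includes every player with $x'_i\le y'$. There are at least $j'$ of them, so $R\ge1$. This proves (6).

It remains to bound the sampling error. Let $F$ be the empirical distribution function of $n$ independent variables, not necessarily identically distributed, and let $\bar F=EF$. Hoeffding's (1963) inequality gives $\Pr(F(z)<\bar F(z)-\rho)\le e^{-2n\rho^2}$ for each $z$. Apply it at the points $z_l=\min\{z:\bar F(z)\ge l\rho\}$ for the integers $l$ with $0<l\rho<1$. Since $l\rho<\bar F(z)\le(l+1)\rho$ implies $z\ge z_l$, it follows that $F\ge\bar F-2\rho$ everywhere, except with probability at most $\rho^{-1}e^{-2n\rho^2}$. Changing signs and taking one-sided limits gives the same bound for the fraction of the variables that exceed $z$.

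Efforts in period $k$ are independent given the past, and $\Lambda<1$ implies $n<2h$ and $n'<2j'$. So $H_k\ge E_{k-1}H_k-8\rho$ everywhere, except with probability at most $2\rho^{-1}e^{-2m\rho^2}$. The same holds for $k=0$ with the unconditional expectation.

Take $\rho=(1-\Lambda)/(9(t+1))$. If none of these exceptions occurs through period $t$, then (6) and induction give

$$\inf_zH_k(z)\ge1-8(k+1)\rho>\Lambda$$

for every $k\le t$. Adding the $t+1$ error probabilities yields (5). *Q.E.D.*

The bound is uniform over processes. If $\Lambda$ is bounded away from 1, no process with $b\ge0$ can reverse the comparison with probability $1/2$ in fewer than a constant times $\sqrt{m/\log m}$ periods.

The next result shows that the threshold cannot be improved, and that it accounts for every restriction on patterns of best and worst outcomes. Let $Q\subset(0,1)$ be a finite set of quantiles. A finite process *selects $W\subseteq Q$ within $\epsilon$ in large groups* if $y_\infty\ge1-\epsilon$ in large groups at each quantile in $W$, and $y_\infty\le\epsilon$ at each of the others.

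PROPOSITION 5: *Let efforts be bounded. For any $W\subseteq Q$ and any $\epsilon$, the following are equivalent:*

*(i) some finite process with $b_{it}\ge0$ selects $W$ within $\epsilon$ in large groups;*

*(ii) some $\epsilon$-process does so;*

*(iii) $\tau/(1-\tau)+(1-\tau')/\tau'>1$ for all $\tau\in W$ and $\tau'\in Q\setminus W$.*

PROOF: Clearly (ii) implies (i). Suppose that (iii) fails for some $\tau$ and $\tau'$. Take $n'=n$, $j=\lceil n(\tau-n^{-1/4})\rceil$, and $j'=\lceil n\tau'\rceil$. Then $1-\Lambda\ge n^{-1/4}$ for large $n$, so the bound (5) tends to zero for each $t$. For any finite process with $b_{it}\ge0$ it follows that $\Pr(y'_\infty\ge y_\infty)\to1$, so (i) fails.

It remains to show that (iii) implies (ii). Every statement below about the statistic refers to large groups.

*Cuts.* For $u\in(0,1)\setminus Q$, consider a period with $b=1$ in which $a=-1$ with probability $u$ and $a=0$ otherwise. It sends the statistic to 0 if $\tau<u$ and leaves it unchanged if $\tau>u$. A reflected cut sends the statistic to 1 above a chosen quantile. If no element of $W$ lies below an element of $Q\setminus W$, it suffices to start at 1 and make one cut.

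Otherwise $\tau_*\equiv\min W<\tau^*\equiv\max(Q\setminus W)$. By (iii) there is a $\theta\in(0,1)$, with $\theta\ne1/2$, such that

$$\theta<\frac{\tau_*}{1-\tau_*}\qquad\text{and}\qquad1-\theta<\frac{1-\tau^*}{\tau^*}.$$

Reflection replaces each $\tau$ by $1-\tau$, interchanges $W$ and its complement, and replaces $\theta$ by $1-\theta$. So assume $\theta<1/2$, and define

$$\phi\equiv\frac{\theta}{1+\theta},\qquad\psi\equiv\frac{1-\theta}{2-\theta},\qquad q\equiv\frac{\psi}{1-\phi}.$$

Every $\tau$ in $Q_0\equiv Q\cap[\tau_*,\tau^*]$ satisfies $\phi<\tau<1-\psi$, and $0<q<1$. It is enough to obtain the right outcomes on $Q_0$, because a final cut and a final reflected cut will then take care of the other quantiles.

Say that the state is $[V,d]$ if the statistic equals $d$ on $V\subseteq Q_0$ and 0 on the rest of $Q_0$. If the statistic is at least $v+d$ on $V$ and at most $v$ on the rest, two periods with $b=1$ produce $[V,d]$: use $a=1-v-d$ and then $a=d-1$. Call this *normalizing*.

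*Turns.* Suppose that a fraction $\phi_1\in\{0,\phi\}$ of the players form a *lower tail* at $v-s$, a fraction $\psi_1\in\{0,\psi\}$ form an *upper tail* at $v+s$, and the rest are at $v$. The statistic is then $v$. A turn is a period in which $b$ is drawn from (3) and, independently, $a$ equals $a^\circ-\gamma s/2$ with probability $\theta$ and $a^\circ+\gamma s/2$ otherwise. It will be used only when both of the points $v^\pm\equiv v+a^\circ\pm\gamma s/2$ lie in $[0,1]$.

Among the players who draw $b=1+\gamma$, those in the upper tail land at or below $v^-$, and those in the lower tail land at or above $v^+$. Those at $v$ land at $v^-$ with probability $\theta$ and at $v^+$ otherwise. Put

$$\lambda\equiv\psi_1+(1-\phi_1-\psi_1)\theta .$$

At least a fraction $(1-\pi)\lambda$ end at or below $v^-$, and at least $(1-\pi)(1-\lambda)$ end at or above $v^+$. Fix $\pi$ small enough. The statistic then *falls*, to at most $v^-$, if $\tau<\lambda$, and it *rises*, to at least $v^+$, if $\tau>\lambda$.

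With only a lower tail, $\lambda=(1-\phi)\theta=\phi$, so the statistic rises. With only an upper tail, $1-\lambda=(1-\psi)(1-\theta)=\psi$, so it falls. With both tails, $\lambda=\psi+(1-q)\phi$, and

$$\lambda-(1-q)=\phi+2\psi-1=\frac{\theta(1-2\theta)}{(1+\theta)(2-\theta)}>0,$$

so it falls whenever $\tau\le1-q$.

*Swaps.* Start from $[V,d]$ with $d\le1/4$. In the first period let $b=1$, with $a=0$ with probability $q$ and $a=-1$ otherwise. Off $V$ everyone is at 0. On $V$ a fraction $q$ are at $d$ and the rest are at 0, and the statistic is $d$ except possibly when $\tau\le1-q$.

In the second period let $(a,b)=(1/2-d,1)$ with probability $\phi$ and $(1/2,0)$ otherwise. This creates tails at distance $d$ from $v=1/2$. Off $V$ there is only a lower tail. On $V$ there is an upper tail, of size $q(1-\phi)=\psi$, and there is a lower tail only if the statistic was 0.

A turn with $s=d$ and $a^\circ=0$ therefore makes the statistic fall on $V$ and rise off $V$. Normalizing gives $[Q_0\setminus V,\gamma d]$.

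*Stretches.* Start from $[V,d]$ with $s\le d\le1-s$. In the first period let $b=1$, with $a=1-d+s$ with probability $q$ and $a=1-d$ otherwise. On $V$ everyone is at 1. Off $V$ a fraction $q$ are at $1-d+s$ and the rest are at $1-d$.

In the second period let $(a,b)=(d-1-s,1)$ with probability $\phi$ and $(d-1,0)$ otherwise. On $V$ this leaves only a lower tail, with $v=d$. Off $V$ the players who draw $b=1$ land at 0 whichever value the statistic took, so there is only an upper tail, with $v=0$. A turn with $a^\circ=\gamma s/2$, followed by normalizing, gives $[V,d+\gamma s]$.

Now start from $[Q_0,1/4]$ and list $Q_0$ in decreasing order. As at the end of the proof of Proposition 3, finitely many cuts and swaps lead to $[W\cap Q_0,d_0]$ for some $d_0\in(0,1/4]$. Stretch repeatedly with $s=\min(d_0,\epsilon)$ until $d>1-s$, and then make the two final cuts. In every period $Eb$ equals $\phi$ or 1, so this is an $\epsilon$-process. *Q.E.D.*

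In particular, every pattern is possible on a finite set of quantiles inside $\big(\theta/(1+\theta),\,1/(2-\theta)\big)$. As $\theta$ runs from 0 to 1, this window moves from $(0,1/2)$ through $(1/3,2/3)$ to $(1/2,1)$.

That construction uses the bounds on effort. Below the median they are not needed, and without them the outcomes can be prescribed exactly.

PROPOSITION 6: *Let efforts be unbounded. For any $0<\tau_1<\dots<\tau_N<1/2$, any real numbers $v_1,\dots,v_N$, and any $\epsilon$, there is an $\epsilon$-process under which $y_\infty=v_l$ in large groups at quantile $\tau_l$, for every $l$.*

PROOF: Start at 0, and take $\pi$ with $(1-\pi)/2>\tau_N$. For $l=N-1,\dots,1$ in turn, choose $u$ between $\tau_l$ and $\min(\tau_{l+1},2\tau_l)$, with $u/2$ different from every $\tau_k$. Consider the statistic at $\tau_{l+1}$ minus the statistic at $\tau_l$. Period (i) of the example in Section 2, used alone, raises this difference by $s$. By (4), the three periods together lower it by $\gamma s$. Neither changes the differences among $\tau_{l+1},\dots,\tau_N$. A suitable choice of operation and of $s$ therefore makes the difference equal to $v_{l+1}-v_l$ without disturbing those already set. A final common shock fixes the level. *Q.E.D.*

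## 5. CONCLUSION

Crawford's comparative dynamics are correct when learning rates lie in $[0,1]$, but arbitrarily slight overshooting can overturn them. With bounded efforts and only the restriction $b\ge0$, the sole exact comparison is between minimum and maximum games. In large groups over a fixed horizon, (1) is the sharp threshold. Predictions beyond these must rest on further assumptions about the distributions of players' coefficients.

Three questions remain. First, the processes constructed here vary over time in deliberately chosen ways, and I do not claim that reversals occur at Crawford's estimates. It would be useful to know which empirically acceptable restrictions exclude them.

Second, Proposition 4 protects a comparison only for a number of periods that grows with the group. I do not know whether a longer process can completely reverse a comparison with $0<\Lambda<1$ in groups of fixed size.

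Finally, I have not determined the sharp threshold when efforts are unbounded, or the attainable patterns when they are confined to a grid, as they are in the laboratory.
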